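# Controllability of a Refined Stochastic Plate Equation from Part of the Boundary, with a Loss of Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lü and Wang proved that a refined stochastic plate equation is exactly controllable by two interior controls and two controls on the whole boundary. They asked whether an arbitrary part of the boundary suffices. We keep the interior controls and localize the boundary ones. On a planar annulus controlled from the inner circle, at least $3/2$ derivatives are lost, whatever the coefficients. This bound is attained when the coefficient through which the diffusion control enters the drift is a nonconstant affine function and the other coefficients vanish. If that coefficient is constant instead, the loss is infinite. With the affine coefficient, we also prove null controllability with a finite loss, in any time and from any open arc, on every smooth bounded planar domain whose boundary contains no semicircle centred at a boundary point. In a ball of dimension at least three, with the control region away from a great circle, the loss is infinite for all coefficients that are smooth in space.

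## 1 Introduction

Fix $T>0$ and a one-dimensional standard Brownian motion $W$ on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. For a Banach space $H$, the space $L^2_{\mathcal F_t}(\Omega;H)$ consists of the square integrable $\mathcal F_t$-measurable variables, and $L^p_{\mathbb F}(0,T;H)$ of the adapted processes in $L^p((0,T)\times\Omega;H)$.

Let $G\subset\mathbb R^n$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$ and outward normal $\nu$. Let $A=\Delta^2$ with domain $H^4(G)\cap H_0^2(G)$. For $s\in\mathbb R$ put
$$V_s=D(A^{s/4}),\qquad \mathbf V_s=V_s\times V_{s-2},\qquad X_\sigma=\mathbf V_{\sigma-1}.$$
Negative indices give dual spaces, and the index $\infty$ gives the intersection of the scale. The norms of $V_s$ and $\mathbf V_s$ are both written $|\cdot|_s$. Recall that $V_1=H^1_0$, $V_2=H_0^2$ and $V_3=H^3\cap H_0^2$.

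The control system of Lü and Wang [12] is
$$
\begin{cases}
dy=\hat y\,dt+(a_3y+f)\,dW&\text{in }(0,T)\times G,\\
d\hat y+\Delta^2y\,dt=(a_1y+a_2\cdot\nabla y+a_5g)\,dt+(a_4y+g)\,dW&\text{in }(0,T)\times G,\\
y=h_1,\quad \partial_\nu y=h_2&\text{on }(0,T)\times\Gamma,
\end{cases}\tag{1.1}
$$
with state $Y=(y,\hat y)$ and initial state $Y_0\in X_0$. The coefficients satisfy
$$a_1,a_3,a_4\in L^\infty_{\mathbb F}(0,T;W^{1,\infty}),\quad a_2\in L^\infty_{\mathbb F}(0,T;W^{2,\infty})^n,\quad a_5\in L^\infty_{\mathbb F}(0,T;W^{3,\infty}),\tag{1.2}$$
and the controls $(f,g,h_1,h_2)$ belong to $L^2_{\mathbb F}(0,T;X_0\times L^2(\Gamma)\times H^{-1}(\Gamma))$. The term $a_5g$ models a side effect of the diffusion control on the drift.

Solutions are defined by transposition against the backward equation
$$
\begin{cases}
dz=\hat z\,dt+(Z-a_5z)\,dW,\\
d\hat z+Az\,dt=(a_0z-a_2\cdot\nabla z-a_3\hat Z+a_4Z)\,dt+\hat Z\,dW,
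\end{cases}\tag{1.3}
$$
where $a_0=a_1-\operatorname{div}a_2-a_4a_5$. Write $\Phi=(z,\hat z)$ and $\{Y,\Phi\}=\langle\hat y,z\rangle-\langle y,\hat z\rangle$. By [12], the final state $Y(T)\in L^2_{\mathcal F_T}(\Omega;X_0)$ is characterized by
$$
\mathbb E\{Y(T),\Phi(T)\}-\{Y_0,\Phi(0)\}
=\mathbb E\!\int_0^T\!\big(\langle g,Z\rangle-\langle f,\hat Z\rangle+\langle h_1,\partial_\nu\Delta z\rangle-\langle h_2,\Delta z\rangle\big)dt\tag{1.4}
$$
for all terminal data $\Phi(T)\in L^2_{\mathcal F_T}(\Omega;\mathbf V_3)$.

Let $\Gamma_0\subset\Gamma$ be nonempty and open. **From now on, $h_1$ and $h_2$ must be supported in $\overline{\Gamma_0}$.** The controls $f,g$ act on all of $G$, as in [12].

**Definition 1.1.** Let $0\le\sigma\le\infty$. The system (1.1) is *null controllable with loss $\sigma$* at time $T$ if every $Y_0\in X_\sigma$ can be steered to $Y(T)=0$. It is *exactly controllable with loss $\sigma$* if every $Y_0\in X_\sigma$ can be steered to every target in $L^2_{\mathcal F_T}(\Omega;X_\sigma)$.

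The main theorem of [12] is exact controllability with loss $0$ for $\Gamma_0=\Gamma$. Remark 1.5 there asks whether exact controllability persists for an arbitrary $\Gamma_0$ when $n\ge2$. Our test case is
$$G=\{x\in\mathbb R^2:R<|x|<1\},\qquad \Gamma_0=\{|x|=R\},\qquad 0<R<1.\tag{1.5}$$
Our positive results concern the following coefficients.

**Condition 1.1.** We have $n=2$ and $a_1=a_4=0$, $a_2=0$. The coefficient $a_5=a(x)$ is a deterministic, time-independent, nonconstant affine function.

**Theorem 1.1.** *Assume Condition 1.1.*

1. *Suppose that $\Gamma$ contains no semicircle whose centre lies on $\Gamma$. For every $\Gamma_0$ there is $\sigma<\infty$ such that (1.1) is null controllable with loss $\sigma$ at every time $T>0$. More generally, if $0\le T'<T$, every $Y_0\in X_\sigma$ can be steered at time $T$ to every target in $L^2_{\mathcal F_{T'}}(\Omega;X_\sigma)$.*
2. *In the geometry (1.5), the system is exactly controllable with loss $3/2$ at every time $T>0$.*

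The next theorem shows that the exponent $3/2$ is optimal over the whole class (1.2). It also shows that Theorem 1.1 extends neither to constant $a_5$ nor to higher dimensions.

**Theorem 1.2.** *In each of the following cases, there is no $T>0$ at which (1.1) is null controllable with loss $\sigma$.*

1. *The geometry is (1.5), the coefficients are arbitrary in (1.2), and $\sigma<3/2$.*
2. *The geometry is (1.5), $a_1=a_4=0$, $a_2=0$, $a_5$ is constant, and $\sigma=\infty$.*
3. *$G$ is the unit ball of $\mathbb R^n$ with $n\ge3$, the set $\overline{\Gamma_0}$ misses a great circle, the coefficients belong to $L^\infty_{\mathbb F}(0,T;W^{j,\infty})$ for every $j$, and $\sigma=\infty$.*

**Remark 1.1.** On the annulus, the question of [12] thus has a negative answer for every choice of coefficients. Nevertheless, $a_5=\varepsilon x_1$ with any $\varepsilon\ne0$ makes all states in the energy space $H_0^2\times L^2=X_3$ controllable. For $\varepsilon=0$, some states in $X_\infty$ are not.

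**Remark 1.2.** The semicircle hypothesis holds, for example, for smooth convex domains and for (1.5). We do not know whether it is necessary, or whether $T'=T$ is allowed in Theorem 1.1(1). We determine the best loss only for (1.5).

Setting $Z=\hat Z=0$ in (1.3) gives the forward equation
$$dz=\hat z\,dt-a_5z\,dW,\qquad d\hat z+Az\,dt=(a_0z-a_2\cdot\nabla z)\,dt.\tag{1.6}$$
For its solution with initial datum $\Phi\in\mathbf V_3$, put
$$|Bz|^2=|\Delta z|^2_{H^1(\Gamma_0)}+|\partial_\nu\Delta z|^2_{L^2(\Gamma_0)},\qquad J_T(\Phi)^2=\mathbb E\int_0^T|Bz|^2dt .$$
By duality (Lemma 2.1), Theorem 1.1 follows from these observability estimates.

**Theorem 1.3.** *Under the assumptions of Theorem 1.1(1), there is $\sigma<\infty$ such that, for every $T>0$,*
$$|\Phi|_{3-\sigma}\le C_TJ_T(\Phi),\qquad\Phi\in\mathbf V_3.\tag{1.7}$$
*Under the assumptions of Theorem 1.1(2), this holds with $\sigma=3/2$.*

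**Remark 1.3.** The proof of the first assertion is unchanged if $H^1(\Gamma_0)$ is replaced by $L^2(\Gamma_0)$ in $|Bz|$. Hence both boundary controls in Theorem 1.1(1) can be taken in $L^2_{\mathbb F}(0,T;L^2(\Gamma_0))$.

The reason for (1.7) is that, for affine $a$, the double commutator $[A,[A,a]]$ vanishes inside $G$ but not on $\Gamma$. The noise therefore turns the boundary traces of a trapped wave into a source containing all time frequencies. In the plane, varying the time frequency sends the emitted wave in any oblique direction. Finitely many such emissions carry the information to $\Gamma_0$.

For deterministic clamped plates, controllability from the whole boundary or a large part of it goes back to [7, 10]. Results for plates from smaller sets use geometric control [8], weak trapping [3], or special shapes [6]. The obstruction by whispering gallery modes behind Theorem 1.2(2) is classical, and we include that case for comparison. Refined stochastic models were introduced for waves in [14], and the one-dimensional beam was controlled from one end in [15]. The recent lifting theorem [13] derives stochastic controllability from deterministic controllability, which fails in (1.5). The closest earlier result we know in which noise improves observation is that of Liao and Lü [9], who obtain qualitative unique continuation for stochastic waves across characteristic surfaces. The violation of boundary compatibility conditions by noise is a known obstruction to regularity for stochastic parabolic equations [5]. Here we use it for observation. We also use the multipliers of [10], the compactness–uniqueness argument of [1], and the Fourier transform in time as in [4]. Estimate (5.2) is a plate analogue of the boundary quasi-orthogonality in [2].

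Section 2 contains the duality and two identities. Section 3 proves a boundary estimate for the adjoint equation. Theorem 1.3 is proved in Section 4 and Theorem 1.2 in Section 5. The appendix contains the geometric optics construction used in Section 3.

## 2 Some preliminary results

All spaces are complexified, and $\langle\cdot,\cdot\rangle$ is bilinear. We write $|\cdot|$ and $|\cdot|_\Gamma$ for the norms of $L^2(G)$ and $L^2(\Gamma)$, and set $\gamma v=(\Delta v,\partial_\nu\Delta v)|_\Gamma$. Constants may depend on $T$, the geometry and the coefficients.

A *free solution* is a solution of $z_{tt}+Az=0$, and its datum is $\Phi=(z(0),z_t(0))$. For $\chi\in C_c^\infty(\mathbb R)$ put $z_\chi=\int\chi(t)z(t)\,dt$. Since $Az_\chi=-z_{\chi''}$, the map $\Phi\mapsto z_\chi$ is continuous from every $\mathbf V_s$ into $V_\infty$.

The deterministic case of [12, Proposition 1.1] states that free solutions satisfy $\int_0^T|\nabla\Delta z|_\Gamma^2dt\le C|\Phi|_3^2$. Suppose that source terms $F_1dt+F_2dW$, with values in $\mathbf V_3$, are added to (1.6). Duhamel's formula, Itô's isometry and Gronwall's lemma then give
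$$\sup_{t\le T}\mathbb E|(z,\hat z)(t)|_3^2+\mathbb E\int_0^T|Bz|^2dt\le C\Big(|\Phi|_3^2+\mathbb E\int_0^T(|F_1|_3^2+|F_2|_3^2)\,dt\Big).\tag{2.1}$$

**Lemma 2.1.**

1. *Assume Condition 1.1, and that (1.7) holds for all $T>0$ with some $\sigma\ge0$. Then the conclusion of Theorem 1.1(1) holds with this $\sigma$. If $\sigma\le3$, the system is exactly controllable with loss $\sigma$.*
2. *For any coefficients, if $Y_0$ can be steered to $0$ at time $T$, then $|\{Y_0,\Phi\}|\le C(Y_0)J_T(\Phi)$ for all $\Phi\in\mathbf V_3$. Here $J_T$ is formed with any fixed open subset of $\Gamma$ containing $\overline{\Gamma_0}$.*

*Proof.* Assertion (2) follows from (1.4) with $Z=\hat Z=0$.

For (1), take a solution of (1.3) and put $\mathcal R^2=\mathbb E\int_0^T(|Bz|^2+|(Z,\hat Z)|_3^2)dt$. For $t_0<T$, let $\tilde\Phi$ solve (1.6) on $[t_0,T]$ with $\tilde\Phi(t_0)=\Phi(t_0)$. Apply (2.1) to $\Phi-\tilde\Phi$, and apply (1.7) to $\tilde\Phi$ conditionally on $\mathcal F_{t_0}$. This gives
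$$\mathbb E|\Phi(T)-\tilde\Phi(T)|_3^2+\mathbb E|\Phi(t_0)|_{3-\sigma}^2\le C\mathcal R^2 .$$
Moreover, $\mathbb E[\tilde\Phi(T)\mid\mathcal F_{t_0}]$ is the free evolution of $\Phi(t_0)$. Taking $t_0=0$ and $t_0=T'$, we obtain
$$|\mathbb E\{Y_1,\Phi(T)\}-\{Y_0,\Phi(0)\}|\le C(Y_0,Y_1)\,\mathcal R$$
for $Y_0\in X_\sigma$ and $Y_1\in L^2_{\mathcal F_{T'}}(\Omega;X_\sigma)$.

If $\sigma\le3$, multiplication by $a$ is bounded on $V_{3-\sigma}$ by interpolation. With $t_0=0$ we then have $\mathbb E|\tilde\Phi(T)|_{3-\sigma}^2\le C|\Phi(0)|_{3-\sigma}^2$, so the same bound holds for $\mathcal F_T$-measurable $Y_1$. In both cases, the Hahn–Banach theorem provides controls for which (1.4) holds with $Y(T)=Y_1$. ∎

**Lemma 2.2.** *Let $z$ be a free solution with datum in some $\mathbf V_s$. If $\gamma z_\chi=0$ on $\Gamma_0$ for all $\chi\in C_c^\infty(0,T)$, then $z=0$.*

*Proof.* Mollify $z$ in time and extend it by zero across $\Gamma_0$. On a slightly shorter time interval, the extension solves $z_{tt}+\Delta^2z=0$. The only characteristic hyperplanes are $t=\mathrm{const}$. Holmgren's theorem [11, §8.6], applied along chains of balls, propagates the vanishing through $G$. Now remove the mollification. ∎

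**Until the end of Section 4, and in the appendix, we assume Condition 1.1.** After a rotation, $a=\varepsilon x_1+\mathrm{const}$ with $\varepsilon\ne0$. Put $\mathcal C(t)=\cos(t\sqrt A)$.

**Lemma 2.3.** *If $z$ is the free solution with datum $\Phi\in\mathbf V_3$, then*
$$J_T(\Phi)^2=\int_0^T|Bz|^2dt+\int_0^TJ_{T-t}(az(t),0)^2dt.\tag{2.2}$$
*Moreover, for $s\le3$, an estimate $|\Phi|_s\le C(J_T(\Phi)+|\Phi|_{s-1})$ on $\mathbf V_3$ implies $|\Phi|_s\le C'J_T(\Phi)$.*

*Proof.* For $\Phi\in\mathbf V_4$, iteration of Duhamel's formula writes the first component of the solution of (1.6) as
$$z(t)+\sum_{j\ge1}(-1)^j\!\!\int_{0<t_1<\dots<t_j<t}\!\!\mathcal C(t-t_j)\,a\,\mathcal C(t_j-t_{j-1})\cdots a\,z(t_1)\,dW(t_1)\cdots dW(t_j).$$
The series converges in $L^2(\Omega;V_4)$, and $B$ is bounded on $V_4$. Iterated integrals of different orders are orthogonal. Applying Itô's isometry and integrating last in $t_1$ gives (2.2). By (2.1), the identity extends to $\mathbf V_3$.

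For the second assertion, suppose that $|\Phi_j|_s=1$ and $J_T(\Phi_j)\to0$. A subsequence converges in $\mathbf V_{s-1}$, and the assumed estimate shows that its limit is nonzero. By (2.2), the limit satisfies the hypothesis of Lemma 2.2, a contradiction. ∎

Let $\tau=(-\nu_2,\nu_1)$, and let a prime denote the derivative in arc length along $\tau$. Define the symmetric form
$$\kappa(w,v)=\langle aw,A^2v\rangle-2\langle aAw,Av\rangle+\langle aA^2w,v\rangle,\qquad v,w\in V_\infty .$$

**Lemma 2.4.** *We have*
$$\kappa(w,v)=\int_\Gamma\mathcal D\gamma w\cdot\gamma v,\qquad \mathcal D(p,q)=4\varepsilon\big((\nu_2q+\nu_1p')',\ \nu_1q-\nu_2p'\big).\tag{2.3}$$
*Also, $\mathcal D\gamma w=4\varepsilon\big((\partial_2\Delta w)',\partial_1\Delta w\big)$.*

*Proof.* Put $u=\Delta w$. Since $aw,aAw\in D(A)$ and $[\Delta^2,a]=4\varepsilon\partial_1\Delta$, Green's formula gives
$$\kappa(w,v)=4\varepsilon\big(\langle\partial_1u,\Delta^2v\rangle-\langle\Delta^2\partial_1u,v\rangle\big)=4\varepsilon\int_\Gamma(\partial_1u\,\partial_\nu\Delta v-\partial_\nu\partial_1u\,\Delta v).$$
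On $\Gamma$ we have $\Delta u=Aw=0$, so $-\partial_\nu\partial_1u=(\partial_2u)'$. Finally, $\nabla u=q\nu+p'\tau$ when $\gamma w=(p,q)$. ∎

## 3 A boundary estimate for the adjoint equation

**Theorem 3.1.** *Under the assumptions of Theorem 1.1(1), there is an integer $M$ with the following property. For every $T>0$, every $\chi\in C_c^\infty(0,T/2)$ and every free solution $z$ with datum $\Phi\in\mathbf V_3$,*
$$|\mathcal D\gamma z_\chi|_{H^{-M}(\Gamma)}\le C_T|\chi|_{C^4}J_T(\Phi).$$

We first introduce the test functions. For $w\in V_\infty$, let $c_T(w)\in[0,\infty]$ be the least constant such that $|\langle v,w\rangle|\le c_T(w)J_T(v,0)$ for all $v\in V_3$. Put
$$[w]_T=c_T(w)+c_T(Aw)+c_T(A^2w).$$
With $z$ and $\chi$ as in the theorem,
$$\kappa(w,z_\chi)=\int\big(\chi^{(4)}\langle az,w\rangle+2\chi''\langle az,Aw\rangle+\chi\langle az,A^2w\rangle\big)dt .\tag{3.1}$$
Hence (2.2) gives
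$$|\kappa(w,z_\chi)|\le C|\chi|_{C^4}[w]_{T/2}J_T(\Phi).\tag{3.2}$$

Let $s$ denote arc length and let $\hbar>0$ be small. A *symbol* on an open arc $U$ is a family $\zeta(s;\hbar)$, supported in a fixed compact subset of $U$, with an expansion $\zeta\sim\sum_{j\ge0}\hbar^j\zeta_j$ in $C^\infty$. A family is *negligible* if it and all its derivatives are $O(\hbar^\infty)$.

**Definition 3.1.** A point of $\Gamma$ is *good* if there are an open arc $U$ around it and a number $M_0$ with the following property. For every $T>0$ and every $\mathbb C^2$-valued symbol $\zeta$ on $U$, there are $w_\hbar\in V_\infty$ such that $[w_\hbar]_T=O(\hbar^{-M_0})$ and $\gamma w_\hbar-e^{is/\hbar}\zeta$ is negligible on all of $\Gamma$.

By conjugation, the same then holds for $e^{-is/\hbar}$, so the orientation of $s$ is immaterial.

An *oblique chord* is a segment with interior in $G$ and endpoints on $\Gamma$ which is neither tangent nor normal to $\Gamma$ at either end. The next lemma is proved in the appendix.

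**Lemma 3.2.** *If one end of an oblique chord is good or lies in $\Gamma_0$, then the other end is good.*

**Lemma 3.3.** *If $\Gamma$ contains no semicircle centred on $\Gamma$, every point of $\Gamma$ is good.*

*Proof.* We first show that each $x\in\Gamma$ is an end of an oblique chord. For a strictly inward direction $e$, let $d(e)$ be the distance to the first point where the ray from $x$ meets $\Gamma$. By Sard's theorem, this meeting is transversal for almost every $e$.

Suppose that it is transversal for every $e$. Then $d$ is smooth, and it is nonconstant by hypothesis. Any direction other than $-\nu(x)$ at which $d'\ne0$ gives an oblique chord.

Otherwise, some ray $e_*$ first meets $\Gamma$ tangentially, at $x_*$. Near $x_*$, the curve $\Gamma$ is a graph over this ray, and its part on the side of $x$ lies off the ray. The directions from $x$ to that part fill an interval with endpoint $e_*$, on which $d\le d(e_*)$. Since $d$ is lower semicontinuous, the first meeting points tend to $x_*$ as $e\to e_*$ in this interval. These chords are nearly tangent at their far end, so almost every one of them is oblique.

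Now call two points equivalent if a chain of oblique chords joins them. Obliqueness is stable under small displacements of the endpoints. Each class is therefore open, and so it is a union of components of $\Gamma$.

Suppose that there are several classes, and take a closest pair of inequivalent points. The open segment between them misses $\Gamma$. It lies in $G$, because each component of $\mathbb R^2\setminus\overline G$ has connected boundary. It is normal at both ends, so the length $\ell(s,s')$ of nearby chords satisfies $\partial_s\partial_{s'}\ell\ne0$. The sets $\{\partial_s\ell=0\}$ and $\{\partial_{s'}\ell=0\}$ are thus nowhere dense near this pair. Some nearby chord is oblique, a contradiction.

Every point is therefore joined to $\Gamma_0$ by a chain of at least one oblique chord, and Lemma 3.2 applies. ∎

*Proof of Theorem 3.1.* For $F\in C^\infty(\Gamma)^2$, put
$$p(F)=\sup\Big\{\Big|\int_\Gamma F\cdot\gamma w\Big|:\ w\in V_\infty,\ [w]_{T/2}\le1\Big\}.$$
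Cover $\Gamma$ by finitely many arcs as in Definition 3.1, of length less than $2\pi$ and with a common integer $M_0\geq0$. For $\zeta$ in a subordinate partition of unity, $k\in\mathbb Z$ and any $j$,
$$\Big|\int_\Gamma F\zeta e^{iks}ds\Big|\le C(1+|k|)^{M_0}p(F)+C_j(1+|k|)^{-j}|F|_{H^{-j}} .$$
For bounded $k$ this is trivial. For large $|k|$ it is Definition 3.1 with $\hbar=1/|k|$. With $M=M_0+1$, we obtain
$$|F|_{H^{-M}}\le C\big(p(F)+|F|_{H^{-M-1}}\big).$$

The last term can be removed. Otherwise, compactness gives a nonzero distribution $F$ which annihilates $\gamma w$ whenever $[w]_{T/2}<\infty$. Let $\chi\in C_c^\infty(0,T/2)$ and $F_0\in C_c^\infty(\Gamma_0)^2$, and let $\gamma^*$ be the transpose of $\gamma$. The function
$$w=\int\chi(t)\,\mathcal C(t)\gamma^*F_0\,dt$$
has $[w]_{T/2}<\infty$, by the first term of (2.2). Hence Lemma 2.2 applies to the free solution $\mathcal C(t)\gamma^*F$, and $\gamma^*F=0$.

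However, $\gamma(V_\infty)=C^\infty(\Gamma)^2$. Indeed, given smooth Cauchy data, Borel's lemma provides a function $w$ with these data such that $\Delta^2w$ vanishes to infinite order on $\Gamma$. Thus $F=0$, a contradiction.

We have shown that $|F|_{H^{-M}}\le Cp(F)$. Take $F=\mathcal D\gamma z_\chi$, and use (2.3), the symmetry of $\kappa$, and (3.2). ∎

## 4 Proof of the observability estimates

In this section $z$ is the free solution with datum $\Phi$. Fix $\chi\in C_c^\infty(0,T/2)$ equal to $1$ on some interval, and put
$$z_\lambda=\int\chi(t)e^{-i\lambda t}z(t)\,dt,\qquad\lambda\in\mathbb R.$$

### 4.1 General planar domains

Let $K=|\lambda|^{1/2}\ge1$, $v=z_\lambda$, $r=(A-K^4)v$ and $(p,q)=\gamma v$. We need three elementary inequalities.

Multiplication by $x\cdot\nabla\bar v$ gives
$$|\Delta v|^2+K^4|v|^2=\tfrac12\int_\Gamma(x\cdot\nu)|p|^2+\operatorname{Re}\langle r,x\cdot\nabla\bar v\rangle .$$
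Since $|\nabla v|^2\le|v||\Delta v|$, it follows that
$$K^4|v|^2\le C(|p|_\Gamma^2+K^{-2}|r|^2).\tag{4.1}$$

The function $e=(\Delta+K^2)v$ has Cauchy data $(p,q)$ and solves $(\Delta-K^2)e=r$. Multiplying by $\bar e$ and using the trace inequality, we get
$$K|p|_\Gamma^2\le C(|\nabla e|^2+K^2|e|^2)\le C(|p|_\Gamma|q|_\Gamma+K^{-2}|r|^2).\tag{4.2}$$

Finally, let $\eta=|\mathcal D(p,q)|_\Gamma$. On each component of $\Gamma$ there is a constant $\beta$ such that, in $L^2$,
$$\nu_2q+\nu_1p'=\beta+O(\eta),\qquad\nu_1q-\nu_2p'=O(\eta).$$
Thus $q=\beta\nu_2+O(\eta)$ and $p=\mathrm{const}+\beta x_2+O(\eta)$. As $x_2$ is nonconstant on the component,
$$|q|_\Gamma\le C(|p|_\Gamma+\eta).\tag{4.3}$$

For large $K$, inequalities (4.1)–(4.3) give $K^4|v|^2\le C(\eta^2+K^{-2}|r|^2)$. By interpolation on $\Gamma$ and Theorem 3.1,
$$\eta\le CK^{5M}|\mathcal D\gamma v|_{H^{-M}}+CK^{-5}|\mathcal D\gamma v|_{H^1}\le CK^{5M+8}J_T(\Phi)+CK^{-5}|v|_6 .$$
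Put $s=-5M-8$. For $|\lambda|$ larger than some $\lambda_*$, we have proved
$$|\lambda|^s|z_\lambda|^2\le C\big(\lambda^{-2}J_T(\Phi)^2+|\lambda|^{s-7}|z_\lambda|_6^2+|\lambda|^{s-3}|(A-\lambda^2)z_\lambda|^2\big).\tag{4.4}$$

Expand $z=\sum_j(c_j^+e^{i\lambda_jt}+c_j^-e^{-i\lambda_jt})\psi_j$ in orthonormal eigenfunctions, with $A\psi_j=\lambda_j^2\psi_j$. Then
$$|\Phi|_s^2=2\sum_j\lambda_j^s(|c_j^+|^2+|c_j^-|^2),\qquad z_\lambda=\sum_j\big(c_j^+\hat\chi(\lambda-\lambda_j)+c_j^-\hat\chi(\lambda+\lambda_j)\big)\psi_j .$$
Integrate (4.4) over $|\lambda|\ge\lambda_*$. Since $\hat\chi$ decays rapidly, the left side is at least $c|\Phi|_s^2-C|\Phi|_{s-1}^2$, and the last two terms contribute at most $C|\Phi|_{s-1}^2$. Lemma 2.3 gives (1.7) with $\sigma=5M+11$. ∎

### 4.2 The annulus

Use polar coordinates $(\rho,\theta)$, and let $\Gamma_1$ be the outer circle. *Sector $m$* consists of the functions $v(\rho)e^{im\theta}$, and a subscript $m$ denotes the component in that sector. The sectors reduce $A$. An eigenfunction with eigenvalue $K^4$ has *frequency* $K$. In sector $m$ we have $K\ge|m|$, because $m^2|v|^2\le|\nabla v|^2\le|v||\Delta v|$.

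Put $L=(8R^{-3})^{1/2}$. In sector $m$, the superscripts $\mathrm{lo}$ and $\mathrm{hi}$ denote the parts with $K\le L|m|$ and $K>L|m|$.

*Step 1. The high part is observed directly.* Let $X$ be a smooth real vector field and $I$ a bounded interval. The multipliers $X\cdot\nabla\bar z$, $(\operatorname{div}X)\bar z$ and $\bar z$ give
$$\int_I\!\int_\Gamma(X\cdot\nu)|\Delta z|^2=4\operatorname{Re}\int_I\!\int_G\sum_{j,k}\partial_jX^k\,\partial_j\partial_kz\,\Delta\bar z+O(|\Phi|_2|\Phi|_1),$$
$$\int_I|\Delta z|^2dt=\tfrac12|I|\,|\Phi|_2^2+O(|\Phi|_2|\Phi|_1).$$
Taking first $X=\nu$ on $\Gamma$, and then $X=x$, we get
$$\int_I|\Delta z|_\Gamma^2dt\le C|\Phi|_2^2,\qquad|\Phi|_2^2\le C\Big(\int_I\!\int_{\Gamma_1}|\Delta z|^2+|\Phi|_1^2\Big).\tag{4.5}$$

Now take $X=x-x/|x|$, which vanishes on $\Gamma_1$. Then
$$\sum_{j,k}\partial_jX^k\partial_j\partial_kz=\Delta z-\rho^{-3}z_{\theta\theta}-\rho^{-2}z_\rho .$$
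If $\Phi$ lies in sector $m$ and has only frequencies $K\ge L|m|/2$, then $R^{-3}|z_{\theta\theta}|\le\frac12|\Delta z|$. For such data,
$$|\Phi|_2^2\le C\Big(\int_I\!\int_{\Gamma_0}|\Delta z|^2+|\Phi|_1^2\Big).\tag{4.6}$$

We claim that all data in sector $m$ satisfy, uniformly in $m$,
$$(1+m^2)|\Phi^{\rm hi}|_2^2\le C\Big(\int_0^T|Bz|^2dt+|\Phi|_0^2\Big).\tag{4.7}$$
For bounded $m$, apply (4.6) to $\Phi^{\rm hi}$ and (4.5) to $\Phi^{\rm lo}$, and interpolate the lower order term.

For large $|m|$, choose an even $\vartheta\in C_c^\infty(-L^2,L^2)$ equal to $1$ on $[-L^2/4,L^2/4]$. Apply (4.6) on $I=(T/3,2T/3)$ to $z-\vartheta(\sqrt A/m^2)z$. Its lower order term is absorbed because $K\ge|m|$. On free solutions, $\vartheta(\sqrt A/m^2)$ acts as convolution in time with $m^2\check\vartheta(m^2t)$. This kernel is bounded in $L^1$ and has mass $O(|m|^{-\infty})$ on $|t|\ge T/3$. Using (4.5) for that part, we get
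$$|\Phi^{\rm hi}|_2\le C|\Delta z|_{L^2((0,T)\times\Gamma_0)}+C|m|^{-3}|\Phi|_2 .$$
Since $|\Phi|_2\le|\Phi^{\rm hi}|_2+L^2m^2|\Phi|_0$, this proves (4.7).

Now let $\Phi\in\mathbf V_3$ be arbitrary, and put $\mathcal N^2=J_T(\Phi)^2+|\Phi|_0^2$. Apply (4.7) to $\Phi$ and, with horizon $T/2$, to $(az(t),0)$. By (2.2),
$$\sum_m(1+m^2)\Big(|\Phi_m^{\rm hi}|_2^2+\int_0^{T/2}|(az(t))_m^{\rm hi}|_2^2dt\Big)\le C\mathcal N^2.\tag{4.8}$$

*Step 2. Test functions with prescribed traces.* We claim that there is $L'>L$ with the following property. For large $|m|$ and any $c\in\mathbb C^4$, there is $w$ in sector $m$ such that:

- its frequencies lie in $(L|m|,L'|m|]$, and $|w|\le C|c|$;
- the coefficients of $e^{im\theta}$ in $|m|^{-5/2}\Delta w$ and $|m|^{-7/2}\partial_\nu\Delta w$ on the two circles are the entries of $c$.

Let $N$ be a large constant and $\Lambda=NL|m|$. Write $\mathbf t(w)$ for these four coefficients, normalized with $\Lambda$ in place of $|m|$. Consider
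$$w_0=\Lambda^{1/2}e^{im\theta}\big(\eta_0(\Lambda(\rho-R))+\eta_1(\Lambda(1-\rho))\big).$$
Here each $\eta_i(r)$ is a fixed cutoff, equal to $1$ near $0$, times a combination of $r^2$ and $r^3$. The combinations can be chosen linearly in $c$ so that
$$\mathbf t(w_0)=c+O(\Lambda^{-1}|c|),\qquad|w_0|+\Lambda^{-4}|Aw_0|\le C|c|,$$
with $C$ independent of $N$. We have the trace inequalities
$$|\Delta w|_\Gamma^2\le C|w|_2|w|_3,\qquad|\partial_\nu\Delta w|_\Gamma^2\le C|w|_3|w|_4.$$
They show that the parts of $w_0$ with $K\le\Lambda/N$ and $K>N\Lambda$ contribute $O(N^{-1/2}|c|)$ to $\mathbf t(w_0)$. Remove these parts to obtain $w$. For large $N$, the map $c\mapsto\mathbf t(w)$ is within $1/2$ of the identity. Inverting it and rescaling proves the claim with $L'=N^2L$.

*Step 3. The low part.* Let $d_{j,m}(\lambda)$ and $p_m(\lambda)$ be the $m$-th Fourier coefficients on $\Gamma_1$ of $\partial_j\Delta z_\lambda$ and $\Delta z_\lambda$. Choose $w$ in Step 2 with one entry of $c$ on $\Gamma_1$ equal to $1$ and the other three equal to $0$. Compute $\kappa(z_\lambda,\bar w)$ both by Lemma 2.4 and by (3.1). For $|\lambda|\le3L^2m^2$ and $j=1,2$, this gives
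$$|m|^{7/2}|d_{j,m}(\lambda)|\le Cm^8\sum_{l=0}^4\Big|\int\chi^{(l)}(t)e^{-i\lambda t}(az(t))_m^{\rm hi}dt\Big| .$$
On sector $m$ we have $|\cdot|\le m^{-2}|\cdot|_2$. Plancherel's theorem and (4.8) therefore yield
$$\sum_{|m|\text{ large}}|m|^{-3}\int_{|\lambda|\le3L^2m^2}(|d_{1,m}|^2+|d_{2,m}|^2)\,d\lambda\le C\mathcal N^2 .$$
On $\Gamma_1$ we have $\partial_\theta=\cos\theta\,\partial_2-\sin\theta\,\partial_1$, so $|mp_m|\le\sum_{j,\pm}|d_{j,m\pm1}|$. Hence
$$\sum_{|m|\text{ large}}|m|^{-1}\int_{|\lambda|\le2L^2m^2}|p_m|^2d\lambda\le C\mathcal N^2.\tag{4.9}$$

Split $p_m=p_m^{\rm lo}+p_m^{\rm hi}$ according to the splitting of $\Phi_m$. For large $|m|$, Plancherel's theorem and (4.5) give
$$|\Phi_m^{\rm lo}|_2^2\le C\int_{\mathbb R}|p_m^{\rm lo}|^2d\lambda,\qquad\int_{\mathbb R}|p_m^{\rm hi}|^2d\lambda\le C|\Phi_m^{\rm hi}|_2^2 .$$
By the decay of $\hat\chi$, the region $|\lambda|>2L^2m^2$ contributes $O(|m|^{-\infty})|\Phi_m^{\rm lo}|_2^2$ to the first integral. Therefore
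$$|\Phi_m^{\rm lo}|_{3/2}^2\le|m|^{-1}|\Phi_m^{\rm lo}|_2^2\le C|m|^{-1}\Big(\int_{|\lambda|\le2L^2m^2}|p_m|^2d\lambda+|\Phi_m^{\rm hi}|_2^2\Big).$$
For the remaining finitely many $m$, we have $|\Phi_m^{\rm lo}|_{3/2}\le C|\Phi|_0$. Summing and using (4.8) and (4.9), we obtain $|\Phi|_{3/2}\le C\mathcal N$. Lemma 2.3 gives (1.7) with $\sigma=3/2$. This proves Theorem 1.3, and with it Theorem 1.1. ∎

## 5 Proof of Theorem 1.2

In each case we find normalized eigenfunctions $\varphi_m$ with $A\varphi_m=K_m^4\varphi_m$, $K_m\asymp m$ and $\partial_\theta\varphi_m=im\varphi_m$. Here $\theta$ is the polar angle in the variables $(x_1,x_2)$. We show that, as $m\to+\infty$,
$$J_T(\varphi_m,0)=O(m^{3/2})\ \text{ in Case 1},\qquad J_T(\varphi_m,0)=O(m^{-\infty})\ \text{ in Cases 2 and 3}.\tag{5.1}$$

This suffices. Let $Y_0=(0,\sum_mc_m(\varphi_m+\bar\varphi_m))$, so that $\{Y_0,(\varphi_m,0)\}=c_m$. In Case 1, fix $3/2<\beta<3-\sigma$, and take $c_m=m^\beta$ when $m$ is a power of $2$ and $c_m=0$ otherwise. In the other cases, take $c_m=(J_T(\varphi_m,0)+e^{-m})^{1/2}$. Then $Y_0\in X_\sigma$, and $Y_0$ violates the inequality of Lemma 2.1(2).

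### Case 1

Let $\varphi=\varphi_m$ be an eigenfunction of lowest frequency in sector $m$. We know that $K_m\ge m$, and test functions supported near $\rho=1$ show that $K_m/m\to1$. Put
$$\hbar=K_m^{-1},\qquad D=\hbar^{-1}(\hbar^4A-1),\qquad\Theta=-i\partial_\theta-m,\qquad\|v\|_j=|(1+\hbar^4A)^{j/4}v| .$$
For $j=0,\dots,4$, the norm $\|v\|_j$ on $V_j$ is uniformly equivalent to $\sum_{|\alpha|\le j}|(\hbar\partial)^\alpha v|$.

For a small fixed $\delta>0$, let $\Pi$ be the joint spectral projection onto $\{|\hbar D|\le\delta,\ |\hbar\Theta|\le\delta\}$, and let $\mathcal V$ be its range. By elliptic regularity, $|(\hbar\partial)^\alpha v|\le C_\alpha|v|$ on $\mathcal V$. Define
$$N_1(v)=|v|+|Dv|,\qquad N_2(v)^2=|v|^2+|Dv|^2+\hbar|D^2v|^2+|\Theta^2v|^2 .$$

*Step 1. On $\mathcal V$ we have $|Bv|=O(\hbar^\infty)|v|$.* Fix $R<R_1<R_2<1$. For small $\delta$ and large $m$, a normalized eigenfunction $\psi\in\mathcal V$ in sector $k$ with frequency $K$ satisfies $k\ge R_2K$. Let $\zeta$ be a radial cutoff supported in $\{\rho\le R_1\}$. Then
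$$(k/R_1)^4|\zeta\psi|^2\le|\Delta(\zeta\psi)|^2\le K^4|\zeta\psi|^2+C\hbar^{-3}\sum_{|\alpha|\le2}|(\hbar\partial)^\alpha\psi|^2_{L^2(\operatorname{supp}\zeta)} .$$
The second inequality comes from testing $A\psi=K^4\psi$ against $\zeta^2\bar\psi$. Thus $\|\zeta\psi\|_2^2$ is at most $C\hbar$ times the last sum. Iteration with nested cutoffs, followed by interpolation, shows that $\psi$ is negligible near $\Gamma_0$. Since $\dim\mathcal V$ grows polynomially, the claim follows.

*Step 2. Traces and commutators.* We claim that
$$|(\hbar\partial)^\alpha v|_\Gamma\le CN_1(v),\qquad v\in\mathcal V,\ |\alpha|\le4.\tag{5.2}$$
The functions $w_\pm=(\hbar^2\Delta\pm1)v$ solve $(\hbar^2\Delta\mp1)w_\pm=\hbar Dv$. Multiplying by $X\cdot\nabla\bar w_\pm$, with $X=\nu$ on $\Gamma$, gives
$$|\hbar\partial_\nu w_\pm|_\Gamma^2-|\hbar\partial_\tau w_\pm|_\Gamma^2\mp|w_\pm|_\Gamma^2=O(N_1(v)^2).$$
Both functions have the same Cauchy data as $\hbar^2\Delta v$. Subtracting the two identities yields $|\hbar^2\Delta v|_\Gamma\le CN_1(v)$.

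The operator $\hbar\partial_\theta$ preserves $\mathcal V$ and is bounded there for $N_1$, so the same bound holds for tangential derivatives. Either identity then bounds $\hbar^3\partial_\nu\Delta v$. The remaining derivatives are determined by these and by $v=\partial_\nu v=\Delta^2v=0$ on $\Gamma$. This proves (5.2).

Let $P=\sum_{|\alpha|\le3}q_\alpha(\hbar\partial)^\alpha$, where $|q_\alpha|\le C$ and $|\partial^\beta q_\alpha|\le C\hbar^{1-|\beta|}$ for $1\le|\beta|\le4$. For $v\in\mathcal V$, $u=Pv$ and $\psi\in V_4$, Green's formula gives
$$\langle u,D\psi\rangle=\big\langle PDv+\hbar^{-1}[\hbar^4\Delta^2,P]v,\psi\big\rangle+\int_\Gamma\big(u\,\hbar^3\partial_\nu\Delta\psi-\hbar\partial_\nu u\,\hbar^2\Delta\psi\big).$$
The first term is $O(N_1(v)|\psi|)$. For the second, use (5.2) together with
$$|\hbar^3\partial_\nu\Delta\psi|_\Gamma\le C\hbar^{-1/2}\|\psi\|_4,\qquad|\hbar^2\Delta\psi|_\Gamma\le C\hbar^{-1/2}\|\psi\|_3.$$
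We obtain
$$\|DPv\|_{-4}\le C\hbar^{-1/2}N_1(v),\qquad\text{and}\qquad\|DPv\|_{-3}\le C\hbar^{-1/2}N_1(v)\ \text{ if }Pv|_\Gamma=0.\tag{5.3}$$

*Step 3. The coefficients almost preserve $\mathcal V$.* Extend $a_5,a_2$ to $\mathbb R^2$ by a bounded linear operator, and convolve them with an even mollifier at scale $\hbar$. The resulting adapted coefficients $\tilde a_5,\tilde a_2$ are bounded in $W^{2,\infty}$, and their derivatives of order $j\ge2$ are $O(\hbar^{2-j})$. On $\mathcal V$ they satisfy
$$\|(a_5-\tilde a_5)v\|_3+\|(a_2-\tilde a_2)\cdot\hbar\nabla v\|_1\le C\hbar^2|v|.\tag{5.4}$$
All bounds are uniform in time and in the sample point.

We have $D(\tilde a_5v)=\tilde a_5Dv+P_5v$, where $P_5=\hbar^{-1}[\hbar^4\Delta^2,\tilde a_5]$ is of the type considered in Step 2. Thus $|D(\tilde a_5v)|\le CN_1(v)$. Apply this bound also to $Dv$, and apply (5.3) to $P_5$. Together with Leibniz' rule for $\Theta$, this gives
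$$\|D^2(\tilde a_5v)\|_{-4}\le C\hbar^{-1/2}N_2(v),\qquad\|\Theta^2(\tilde a_5v)\|_3\le CN_2(v).$$
On the spectral set $|\hbar D|>\delta$ we have $1+\hbar^4A\le C|\hbar D|$. On the set $|\hbar\Theta|>\delta$ we have $1\le C|\hbar\Theta|$. Hence
$$N_2(\Pi\tilde a_5v)\le CN_2(v),\qquad\|(1-\Pi)\tilde a_5v\|_3\le C\hbar^{3/2}N_2(v).\tag{5.5}$$

Next let $P_2=\tilde a_2\cdot\hbar\nabla$. Then $P_2v=0$ on $\Gamma$, and $\|\Theta P_2v\|_1\le CN_2(v)$. Use the second bound in (5.3), the same spectral inequalities, and the boundedness of $\hbar D$ and $\hbar\Theta$ on $\mathcal V$. We get
$$\hbar N_2(\Pi P_2v)\le CN_2(v),\qquad\|(1-\Pi)P_2v\|_1\le C\hbar^{1/2}N_2(v).\tag{5.6}$$

*Step 4. An approximate solution.* In the finite-dimensional space $\mathcal V\times\mathcal V$, solve
$$dv=\hat v\,dt-\Pi\tilde a_5v\,dW,\qquad d\hat v+Av\,dt=-\hbar^{-1}\Pi P_2v\,dt,\qquad(v,\hat v)(0)=(\varphi,0).$$
The free flow preserves $N_2(v)^2+N_2(A^{-1/2}\hat v)^2$, which initially equals $1$. On $\mathcal V$ we have $A^{-1/2}=O(\hbar^2)$. Itô's formula, Gronwall's lemma and the first bounds in (5.5) and (5.6) give $\sup_t\mathbb EN_2(v(t))^2\le C$.

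Let $(z,\hat z)$ solve (1.6) with the same datum. The difference $(z-v,\hat z-\hat v)$ solves (1.6) with zero datum and two source terms. By (5.4)–(5.6), these satisfy
$$|a_5v-\Pi\tilde a_5v|_3+|a_0v-a_2\cdot\nabla v+\hbar^{-1}\Pi P_2v|_1\le C\hbar^{-3/2}N_2(v).$$
Estimate (2.1) and Step 1 now give $J_T(\varphi,0)\le C\hbar^{-3/2}$, which is (5.1).

### Case 2

Take the same $\varphi_m$. The solution $z$ of (1.6) is $\varphi_m$ times a scalar process, whose second moment is bounded on $[0,T]$ uniformly in $m$. Step 1 above gives (5.1).

### Case 3

We may assume that the great circle is $\{x_1^2+x_2^2=1\}$. Form $J_T$ with the open set $\Gamma\cap\{x_1^2+x_2^2<R_0^2\}$, where $R_0<1$ is chosen so that this set contains $\overline{\Gamma_0}$.

Decompose functions according to their spherical harmonic degree $\ell$ and the eigenvalue $k$ of $-i\partial_\theta$. This decomposition reduces $A$. Multiplication by $x_j$ and differentiation in $x_j$ each change $\ell$ and $k$ by at most one. Let $\varphi_m$ be a lowest eigenfunction with $\ell=k=m$. As in Case 1, $K_m\asymp m$.

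Replace $a_0,a_2,a_5$ by polynomials in $x$ of degree at most $\sqrt m$, with error $O(m^{-\infty})$ in $W^{3,\infty}$. Truncating the Chebyshev series of a linear extension to a cube achieves this and preserves adaptedness. By (2.1), $J_T(\varphi_m,0)$ changes by $O(m^{-\infty})$.

Expand the new solution by iterating Duhamel's formula. The $j$-th term and its observation on all of $\Gamma$ have mean-square norm at most $m^3(C^{j+1}/j!)^{1/2}$. For fixed $\delta>0$, the terms with $j>\delta\sqrt m$ therefore contribute $O(m^{-\infty})$. The sum of the other terms has polynomially bounded traces, and it contains only harmonics with
$$\ell\le(1+2\delta)m,\qquad k\ge(1-2\delta)m .$$

Let $\psi$ be a normalized spherical harmonic with such indices. Fix $R_0<R_1<1$, and let $\zeta$ be a cutoff on $\Gamma$, independent of $\theta$ and supported in $\{x_1^2+x_2^2\le R_1^2\}$. Then
$$(k/R_1)^2|\zeta\psi|_\Gamma^2\le|\nabla_\Gamma(\zeta\psi)|_\Gamma^2=\ell(\ell+n-2)|\zeta\psi|_\Gamma^2+|\psi\nabla_\Gamma\zeta|_\Gamma^2 .$$
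For small $\delta$, this gives $|\zeta\psi|_\Gamma\le Cm^{-1}|\psi|_{L^2(\operatorname{supp}\zeta)}$. By iteration with nested cutoffs, $\psi$ is $O(m^{-\infty})$ in $H^1$ of the observation set. There are polynomially many such harmonics, so (5.1) follows. ∎

## Appendix A. Proof of Lemma 3.2

For $F\in C_c^\infty((0,\infty)\times\Gamma)^2$, define $S(F)$ by
$$\langle v,S(F)\rangle=\int_0^\infty\!\!\int_\Gamma\gamma(\mathcal C(t)v)\cdot F .$$
Then $|S(F)|_{-4}\le C\int|F(t)|_\Gamma\,dt$ and $AS(F)=-S(F_{tt})$, so $S(F)\in V_\infty$. From (2.2),
$$[S(F)]_T\le C|F|_{C^4}\qquad\text{if }\operatorname{supp}F\subset(0,T)\times\Gamma_0.\tag{A.1}$$
From (2.3) and (3.2),
$$[S(\chi\,\mathcal D\gamma w)]_T\le C|\chi|_{C^8}[w]_{T/2}\qquad\text{if }\chi\in C_c^\infty(0,T/2).\tag{A.2}$$

Let the oblique chord join $x_0$ to a point that is good or lies in $\Gamma_0$. With a suitable orientation of $s$ and $\tau$ near $x_0$, its direction is that of
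$$\xi_\omega=\tau(x_0)-\sqrt{\omega^2-1}\,\nu(x_0)$$
for some $\omega=\omega_0>1$. Both $\Gamma_0$ and the set of good points are open. So for $\omega$ near $\omega_0$, the chord in direction $\xi_\omega$ is oblique and ends in an arc $U'$ that either lies in $\Gamma_0$ or has the property in Definition 3.1. Shrink $U'$ so that its length is less than $2\pi$ and $\xi_\omega\cdot\tau\ne0$ on its closure.

Fix such an $\omega$. Let $U$ be an arc of small length $\delta$ around $x_0$, and let $b$ be a scalar symbol on $U$.

*Step 1. A wave reflected at $x_0$.* Put $P_\pm=\hbar^2\Delta\pm i\hbar\partial_t$, so that $P_+P_-=\hbar^2\partial_t^2+\hbar^4\Delta^2$. Let $\beta=\sqrt{\omega^2-1}$ and $\mu=\sqrt{\omega^2+1}$.

Near $x_0$, choose phases $\phi_1,\phi_2,\phi_3$ equal to $s$ on $\Gamma$, with inward normal derivatives $\beta,-\beta,i\mu$. The first two are real and solve $|\nabla\phi_j|^2=\omega^2$ on both sides of $\Gamma$. The third solves $\nabla\phi_3\cdot\nabla\phi_3=-\omega^2$ to infinite order on $\Gamma$. Set
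$$u=u_1+u_2+u_3,\qquad u_j=e^{i(\phi_j-\omega^2t)/\hbar}b_j(t,x;\hbar).$$
The equations $P_+u_1=P_+u_2=P_-u_3=0$ become
$$(\pm\partial_t+2\nabla\phi_j\cdot\nabla+\Delta\phi_j)b_j=i\hbar\Delta b_j .$$

The surface $\mathbb R\times\Gamma$ is noncharacteristic for the left side. We can therefore solve in powers of $\hbar$ with prescribed boundary values. For $j=1,2$, integrate along the rays $x+2(t-t_0)\nabla\phi_j(x)$ with $x\in\Gamma$. For $j=3$, solve in Taylor series in the distance to $\Gamma$ and cut off near $\Gamma$. This leaves a negligible error in $\overline G$, because $\operatorname{Im}\phi_3\ge c\operatorname{dist}(x,\Gamma)$ on the support. All formal series are summed by Borel's lemma.

Prescribe $b_3|_\Gamma=\chi_0(t)b(s;\hbar)$, where $\chi_0\in C_c^\infty(-\delta,\delta)$ equals $1$ near $0$. At leading order, the conditions $u=\partial_\nu u=0$ on $\Gamma$ read
$$b_1+b_2+b_3=0,\qquad\beta(b_1-b_2)+i\mu b_3=0 .$$
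Since $\beta\ne0$, the clamped conditions determine the boundary values of $b_1,b_2$ at every order, without enlarging supports. For $|t|\le2\delta$, the function $u$ satisfies $P_+P_-u=0$ and the clamped conditions up to negligible errors.

The displayed relations also show that the leading amplitudes of $\hbar^2\Delta u$ and $\hbar^3\partial_\nu\Delta u$ on $\Gamma$ are $2\omega^2b_3$ and $2\omega^2\mu b_3$. Hence, up to a negligible error,
$$\gamma\big(\hbar^{-1}u_t(0)\big)=-2i\omega^4e^{is/\hbar}\big(\hbar^{-4}(b+\hbar\mathcal R_1b),\ \hbar^{-5}(\mu b+\hbar\mathcal R_2b)\big).\tag{A.3}$$
Here $\mathcal R_1,\mathcal R_2$ are formal power series in $\hbar$ whose coefficients are differential operators in $s$.

*Step 2. Crossing the domain.* If $\delta$ is small and $\delta\le t\le2\delta$, then $u_2$ and $u_3$ vanish on $\overline G$, and $u_1(t)$ has compact support in $G$. Continue $u_1$ in the whole plane by the exact solution of $P_+u=0$:
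$$e^{i\hbar(t-\delta)\Delta}u_1(\delta)(x)=\frac1{(2\pi\hbar)^2}\iint e^{i[(x-x')\cdot\xi-(t-\delta)|\xi|^2+\phi_1(x')-\omega^2\delta]/\hbar}\,b_1(\delta,x')\,dx'd\xi .$$
By Duhamel's formula, it differs negligibly from $u_1$ on $[\delta,2\delta]$. We glue the two there by a cutoff in time.

Nonstationary phase shows that this solution is negligible away from the continued rays of $u_1$. It also allows us to restrict $\xi$ to an $O(\delta)$-neighbourhood of $\xi_\omega$. For small $\delta$, the rays stay in $G$ until they cross $\Gamma$ in a compact subset of $U'$. Shortly afterwards they all lie outside $\overline G$, and we then cut off in time.

Call the resulting function on $[0,\infty)\times\overline G$ again $u$, and put $\tilde u(t,x)=u(t/\hbar,x)$. Then $\tilde u$ vanishes for $t\ge C\hbar$, and $\tilde u_{tt}+\Delta^2\tilde u$ is negligible. Up to a negligible error, $(\partial_\nu\tilde u,-\tilde u)|_\Gamma$ equals a function $F$ compactly supported in $(0,C\hbar)\times U''$, for a fixed $U''\Subset U'$. It satisfies $\partial_t^j\partial_s^lF=O(\hbar^{-3-2j-l})$.

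Let $F_k(t)=(2\pi)^{-1}\int Fe^{-iks}ds$. On $U'$, the quantity $|\xi\cdot\tau|$ is bounded above and below by positive constants. Integration by parts in $s$ therefore gives $c,C>0$ such that
$$\sum_{\hbar|k|\notin[c,C]}(1+|k|)^j|F_k|_{C^j}=O(\hbar^\infty)\qquad\text{for every }j.\tag{A.4}$$

*Step 3. The difference $\tilde u_t(0)-S(F)$ is negligible on $\overline G$.* Put $e_j=\partial_t^{2j+1}\tilde u(0)-S(\partial_t^{2j}F)$. Green's formula for $\mathcal C(t)v$ and $\partial_t^{2j}\tilde u$ on $(0,\infty)\times G$ gives $|e_j|_{-4}=O(\hbar^\infty)$.

Also, $\Delta^2e_j+e_{j+1}$, $e_j|_\Gamma$ and $\partial_\nu e_j|_\Gamma$ are negligible. By elliptic regularity, $e_j+A^{-1}e_{j+1}$ is negligible. Iterating, we find that $e_0-(-A^{-1})^je_j$ is negligible for every $j$. The assertion follows.

*Step 4. Replacing $S(F)$ by a test function of polynomial cost.* We claim that for each $T>0$ there is $w\in V_\infty$ such that
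$$w-S(F)\text{ is negligible},\qquad[w]_T=O(\hbar^{-M_1}),\tag{A.5}$$
with $M_1$ independent of $T$ and $b$. If $U'\subset\Gamma_0$, take $w=S(F)$ and use (A.1).

Otherwise, choose $\zeta\in C_c^\infty(U')$ equal to $1$ on $U''$. By (2.3), the operator $\mathcal D$ is a composition of an invertible matrix and two copies of $\operatorname{diag}(\partial_s,1)$. On functions of the form $e^{\pm is/\hbar}\times$ symbol, $\partial_s$ is invertible modulo negligible terms, through the formal series for $(\pm i/\hbar+\partial_s)^{-1}$. The same is therefore true of $\mathcal D$.

For large $|k|$ and the coordinate vectors $\mathbf e_1,\mathbf e_2$, Definition 3.1 now provides $w_{k,l}\in V_\infty$ with
$$[w_{k,l}]_{T/2}=O(|k|^{M_0}),\qquad\mathcal D\gamma w_{k,l}=\zeta e^{iks}\mathbf e_l+O(|k|^{-\infty})\quad\text{in }C^\infty(\Gamma).$$
Write $F_k=(F_{k,1},F_{k,2})$ and put
$$w=\sum_{\hbar|k|\in[c,C]}\ \sum_{l=1}^2S\big(F_{k,l}(t)\,\mathcal D\gamma w_{k,l}\big).$$
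Since $F=\sum_kF_k\zeta e^{iks}$, estimates (A.4) and (A.2) give (A.5).

*Step 5. Prescribing both traces.* By Steps 3 and 4, $\gamma w$ equals the right side of (A.3) up to a negligible error on $\Gamma$. Carry out the construction for two distinct values $\omega_1,\omega_2$, with the same arc $U$ and symbols $b^{(1)},b^{(2)}$, and add the results.

The leading vectors $(1,\mu_1)$ and $(1,\mu_2)$ in (A.3) are linearly independent. Given a $\mathbb C^2$-valued symbol $\zeta$ on $U$, we can therefore determine $b^{(1)},b^{(2)}$ order by order, without enlarging supports, so that the total trace is $e^{is/\hbar}\zeta$ up to a negligible error. By (A.5), the point $x_0$ is good. ∎
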